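# Reward Noise Replaces Explicit Exploration in Combinatorial Bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial bandit with graph feedback, the learner plays $S$ arms per round and observes their neighbors in a graph of independence number $\alpha$. Wen, Han and Zhou showed that arm elimination attains the optimal regret $\widetilde\Theta(\sqrt{\alpha ST}+S\sqrt T)$, whereas the upper confidence bound (UCB) algorithm can suffer $\Omega(S\sqrt{\alpha T})$. They attributed this gap to a lack of explicit exploration. Their hard instance has deterministic rewards, and we ask whether the gap survives noise. We prove that if the arms are independent and have positive variance, UCB with nested confidence bounds attains the optimal rate on every directed graph, up to logarithms and an additive term polylogarithmic in $T$. The algorithm is deterministic and never consults the graph, and the leading term does not depend on the variance. For the unmodified algorithm, we prove a bound in terms of the irredundance number, and we determine its regret on unions of cliques as a function of the noise level.

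## 1 Introduction

Recommendation and advertising systems display several items at once, and the response to one item often carries information about others. Combinatorial bandits with graph feedback model both features [Wen25]. In each of $T$ rounds, the learner plays $S$ of $K$ arms and observes the rewards of all their out-neighbors in a feedback graph.

Wen, Han and Zhou [WHZ25] separate the two standard approaches to the stochastic version of this problem. Their elimination algorithm uses the graph to spread its exploration and has regret $\widetilde O(\sqrt{\alpha ST}+S\sqrt T)$. UCB plays the $S$ arms with the largest indices, and their Theorem 2.4 shows that it can have regret $\Omega(S\sqrt{\alpha T})$.

The instance behind this lower bound is a union of cliques with deterministic rewards. Identical arms in a clique have identical indices. UCB therefore spends its whole budget inside one clique, where a single arm would have produced the same observations. This suggests a question:

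> *Does UCB still need explicit exploration when the rewards are noisy?*

Noise separates equal indices, but it is not clear that this is enough. Playing an arm moves the indices of all its neighbors, so they may still be selected together. When the variance is small, the noise is also only a tiny fraction of the confidence width. Nevertheless, we show that any positive amount of independent noise suffices over long horizons.

### 1.1 Our Contributions

Suppose that the arms are independent and have variance at least $\sigma^2$.

1. We analyze UCB with *nested* confidence bounds, in which each arm keeps the smallest upper bound computed so far. On every directed graph its regret is $\widetilde O(\sqrt{\alpha ST}+S\sqrt T+K/\sigma^2)$, and a gap-dependent analogue holds (Theorem 2.1). Nesting has no effect on deterministic rewards, so the lower bound of [WHZ25] applies to this same algorithm. The leading term thus changes discontinuously at $\sigma=0$.

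2. For the unmodified algorithm, we prove regret $\widetilde O(\sqrt{\mathrm{IR}\cdot ST}/\sigma+S\sqrt T+K/\sigma)$, where $\mathrm{IR}$ is the upper irredundance number (Theorem 3.1). For constant $\sigma$, the leading term is near-optimal on all transitive, chordal and bipartite graphs.

3. On unions of cliques, the graphs used in [WHZ25], the worst-case regret of the unmodified algorithm is
$$\widetilde\Theta\Big(\sqrt{\alpha ST}+S\sqrt T+S\min\{\alpha/\sigma,\sqrt{\alpha T}\}\Big)$$
(Corollary 3.3). We also show that independence cannot be dropped for either algorithm (Theorem 3.2).

### 1.2 Related Work

**Combinatorial Bandits with Graph Feedback.** The minimax rate was established in [Wen25], using mirror descent with negatively correlated sampling. That paper also shows that mirror descent can fail if it samples a clique at a time. The algorithms of [Wen25] and [WHZ25] both use the graph. They need no independence or variance assumption, and their bounds have fewer logarithmic factors than ours.

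**UCB with Side Observations.** For $S=1$, UCB with side observations was introduced in [CKLB12]. Bounds in terms of $\alpha$ on undirected graphs are due to [LTW20], with a refinement in [Meh23]. For general $S$, the layering argument of [LTW20] gives $\widetilde O(S\sqrt{\alpha T})$ on undirected graphs, and the semi-bandit analysis of [KWAS15] gives $\widetilde O(\sqrt{KST})$. Our leading term improves the former by a factor of order $\sqrt{\min\{\alpha,S\}}$. On directed graphs, we know of no earlier independence-number bound for a deterministic UCB rule, even when $S=1$. For $S=1$, randomized elimination achieves such a bound without knowing the graph [CHK16].

**Running Minima and Free Exploration.** Intersecting successive confidence intervals is a classical device [DR67]. Ordering plays by the running minimum of an index is the idea behind the prevailing charges in Weber's proof of the Gittins theorem [Web92]. In contextual bandits, random perturbations of the contexts can make exploration unnecessary [KMRWW18]. Here the useful randomness is the reward noise, and its role is to spread simultaneous plays over the graph.

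### 1.3 Notations

The graph $G$ on $[K]$ is directed and has all self-loops. We write $N_{\rm out}$ and $N_{\rm in}$ for neighborhoods. A set is *independent* if no edge joins two distinct members. It is *irredundant* if each member has an out-neighbor shared with no other member. The largest sizes of such sets are $\alpha$ and $\mathrm{IR}$, respectively.

Put $\ell=\log(2KT)$. Let $B=\min\{K,\alpha S\}$ if $G$ is undirected, and $B=K$ otherwise. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\widetilde O$ hides powers of $\ell$.

## 2 UCB on General Feedback Graphs

### 2.1 Problem Formulation

Let $K>S\ge1$ and $T\ge2$. The reward vectors lie in $[0,1]^K$ and are i.i.d. across rounds. Arm $a$ has mean $\mu_a$ and variance $\sigma_a^2$. In round $t$, the learner plays a set $V_t$ of $S$ arms and observes the rewards in $N_{\rm out}(V_t)$. The *count* of an arm in round $t$ is the number of earlier rounds in which it was observed.

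Let $V_*$ consist of $S$ arms with the largest means. Put $\mu_*=\min_{a\in V_*}\mu_a$ and $\Delta_*=\mu_*-\max_{a\notin V_*}\mu_a$. The regret of a policy $\pi$ is
$$\mathsf R(\pi)=\mathbb E\sum_{t=1}^T\Big(\sum_{a\in V_*}\mu_a-\sum_{a\in V_t}\mu_a\Big).$$

**Assumption 1.** *The rewards of different arms are independent, and $\sigma_a\ge\sigma>0$ for every $a$.*

Under this assumption, we may give each arm its own infinite i.i.d. sequence, whose $m$-th term is returned at the $m$-th observation. Let $W_a(m)$ be the sum of the first $m$ terms minus $m\mu_a$.

### 2.2 A UCB Algorithm with Nested Confidence Bounds

The upper confidence bound after $m$ observations is the empirical mean plus a bonus:
$$U_a(m)=\mu_a+\frac{W_a(m)}m+\frac L{\sqrt m},\qquad U_a(0)=\infty.$$
Throughout, $L\ge C_*\sqrt\ell$ for a sufficiently large universal constant $C_*$. This is the width of [WHZ25] with a polynomially small failure probability. Statements using $\widetilde O$ take $L=C_*\sqrt\ell$.

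> **Algorithm 1 (Combinatorial UCB).** In each round, assign to an arm $a$ with count $m$ the index
>
> - $U_a(m)$ in the version $\mathsf{Plain}$;
> - $\min_{m'\le m}U_a(m')$ in the version $\mathsf{Nested}$.
>
> Play the $S$ arms with the largest indices, breaking ties toward smaller labels. Update every observed arm.

$\mathsf{Plain}$ is the algorithm studied in [WHZ25]. Neither version uses $G$ or $\sigma$.

Noise helps in the following way. The nested index is a staircase. Near count $n$, its long flat stretches last about $\sigma_a^2n/L^2$ observations, and different arms have them at independent random levels. An arm selected on such a stretch is played until the stretch ends. Meanwhile its out-neighbors collect observations and fall below the selection cutoff. The arms in play therefore resemble those chosen by a random greedy covering of the graph.

### 2.3 Algorithmic Properties

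We analyze $\mathsf{Nested}$ by revealing the rewards in order of index level, instead of time.

A *record* is a pair $\iota=(a,m)$ with $0\le m\le30T$ and $U_a(m)<U_a(m')$ for all $m'<m$. Its *level* is $U_a(m)$. Its *end* $\rho$ is the count of the next record of $a$, or $\infty$ if there is none. Arm $a$ *holds* the record while its count lies in $[m,\rho)$.

Rank all records by decreasing level, breaking ties by arm label. Then $\mathsf{Nested}$ plays the $S$ arms holding the best-ranked records. The *opening round* $t(\iota)$ is the first round in which fewer than $S$ arms hold records ranked above $\iota$. Any such time that does not occur by round $T$ is set to $\infty$.

We *expose* the records in rank order. Exposing $(a,m)$ reveals the rewards of $a$ up to count $\min\{\rho,30T\}$.

**Lemma 1.** *Under Assumption 1, the following hold for $\mathsf{Nested}$.*

*(A) Just before a record $\iota$ is exposed, the revealed rewards determine $\iota$, its level, $t(\iota)$, and all counts in round $t(\iota)$. The unrevealed rewards remain independent with their original laws.*

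*(B) From round $t(\iota)$ on, the arm of $\iota$ is played whenever its count is below the end of $\iota$.*

*(C) Opening rounds are nondecreasing along the ranking. The first round in which fewer than $S$ indices exceed $\theta$ is the opening round of the best-ranked record of level at most $\theta$. No arm is played with index at most $\theta$ before that round.*

By (A), the length of a flat stretch is still random after we condition on everything that determines its opening. By (B), no other arm can interrupt the stretch once it has opened.

### 2.4 Regret Bounds

**Theorem 2.1 (Nested UCB).** *Under Assumption 1, on every feedback graph,*
$$\mathsf R(\mathsf{Nested})=O\Big(L\ell^6\big(\sqrt{\alpha ST}+S\sqrt T\big)+\frac{L^2\ell^5B}{\sigma^2}\Big).$$
*If $\Delta_*>0$, then also*
$$\mathsf R(\mathsf{Nested})=O\Big(L^2\ell^{12}\,\frac{\alpha+S}{\Delta_*}+\frac{L^2\ell^5B}{\sigma^2}\Big).$$

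We have not optimized the logarithmic factors. On directed graphs, an additive term of order $K$ is unavoidable for Algorithm 1. Indeed, if arm $a$ observes exactly the arms $b\le a$, then $\alpha=1$, yet the algorithm begins by playing all arms in label order.

Assumption 1 does not lower the minimax rate. The next bound is that of [Wen25]; Appendix A.4 verifies it within our class of instances.

**Proposition 2.2.** *Let $K\ge2S$ and $T\ge\alpha^3/S$. Every policy has regret $\Omega(\sqrt{\alpha ST}+S\sqrt T)$ on some instance with independent Bernoulli arms whose means lie in $[1/4,3/4]$.*

## 3 UCB without Nesting

### 3.1 Regret Bounds

A plain index can rise when its arm is observed, so Lemma 1(B) fails for $\mathsf{Plain}$. We use a different argument, which bounds the number of essentially different count vectors that the graph allows.

**Theorem 3.1 (Plain UCB).** *Under Assumption 1,*
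$$\mathsf R(\mathsf{Plain})=O\Big(L\ell^2\big(\sqrt{\beta ST}+S\sqrt T\big)+\frac{L^2\ell B}{\sigma}\Big),$$
*where $\beta=L^2\ell^5\,\mathrm{IR}/\sigma^2$. If $G$ is a disjoint union of cliques, one may take $\beta=\alpha\ell$.*

Always $\alpha\le\mathrm{IR}$. Equality holds for transitive graphs, since an edge $a\to b$ then implies $N_{\rm out}(b)\subseteq N_{\rm out}(a)$. It also holds for bipartite graphs [CFPT81] and chordal graphs [JP90]. In general $\mathrm{IR}$ can be much larger than $\alpha$, and we leave open whether $\mathsf{Plain}$ satisfies Theorem 2.1 on all graphs.

### 3.2 Suboptimality under Weak or Dependent Noise

Let $G_0$ be a disjoint union of $\alpha\ge2$ cliques, each consisting of $q\ge2S+\log_2\alpha$ consecutively labeled arms.

**Theorem 3.2.** *Let $T\ge2\alpha$. On $G_0$, the following hold for both versions of Algorithm 1.*

*(i) For every $0<\sigma\le1/16$, some instance satisfying Assumption 1 has regret $\Omega(S\min\{\alpha/\sigma,\sqrt{\alpha T}\})$.*

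*(ii) Some instance with dependent arms, all of variance at least $3/16$, has regret $\Omega(S\sqrt{\alpha T})$.*

Thus both parts of Assumption 1 are needed. The additive term must grow at least like $1/\sigma$, which is tight for $\mathsf{Plain}$. For $\mathsf{Nested}$, our bounds leave a gap between $1/\sigma$ and $1/\sigma^2$.

Combining Theorems 3.1 and 3.2 with Proposition 2.2 and the general bound in Lemma 2 below gives a tight rate.

**Corollary 3.3.** *Let $0<\sigma\le1/16$ and $T\ge\max\{2\alpha,\alpha^3/S\}$. On $G_0$, the worst-case regret of $\mathsf{Plain}$ under Assumption 1 is*
$$\widetilde\Theta\Big(\sqrt{\alpha ST}+S\sqrt T+S\min\{\alpha/\sigma,\sqrt{\alpha T}\}\Big).$$

The failure found in [WHZ25] is therefore an initial phase, lasting about $\alpha/\sigma^2$ rounds in the worst case.

## Appendix A. UCB on General Feedback Graphs

### A.1 Proof of Lemma 1

Exposing a record identifies the next record of the same arm, together with its level. The next record in the ranking is the best of these pending records. Each reward is revealed by a decision that depends only on rewards already revealed, so the others keep their joint law.

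Given the counts in a round, the records ranked above $\iota$ tell us which arms hold one of them, and which one they hold. If at least $S$ arms do, this determines the decision and hence the next counts. Induction over rounds proves (A).

The record held by an arm can only move down the ranking. So from round $t(\iota)$ on, fewer than $S$ arms hold records ranked above $\iota$. An arm holding $\iota$ or a better record is then among the top $S$, which proves (B).

The first two claims in (C) follow from the definitions. For the third, if an arm is played with index at most $\theta$, then fewer than $S$ indices exceed $\theta$ in that round. ∎

### A.2 From Play Counts to Regret

Put $\varepsilon=(2KT)^{-10}$. Let $\mathcal G$ be the event that, for all arms and all $m,x\ge0$ with $m+x\le30T$,
$$|W_a(m)|\le\tfrac14L\sqrt m,\qquad |W_a(m+x)-W_a(m)|\le C(\sigma_a\sqrt{x\ell}+\ell).\tag{1}$$
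The Hoeffding and Bernstein inequalities give $\mathbb P(\mathcal G^c)\le\varepsilon$. On $\mathcal G$, either index at count $m\ge1$ lies in
$$\big[\mu_a+\tfrac34L/\sqrt m,\ \mu_a+\tfrac54L/\sqrt m\big].\tag{2}$$

Let $P(n)$ be the number of plays of arms outside $V_*$ at counts in $[n,2n)$, multiplied by $\mathbf 1_{\mathcal G}$.

**Lemma 2.** *Both versions of Algorithm 1 have regret $O(L\sqrt{BST})$. If $n_0\ge1$ and $\mathbb EP(n)\le\Lambda n$ for all powers of two $n\in[n_0,T]$, then the regret is*
$$O\big(LB\sqrt{n_0}+\min\{L\sqrt{\Lambda ST},\ L^2\Lambda/\Delta_*\}\big).$$

*Proof.* The event $\mathcal G^c$ contributes at most $1$, so work on $\mathcal G$. Match $V_t\setminus V_*$ with $V_*\setminus V_t$. A played arm has index at least that of its partner, and hence at least the partner's mean. By (2), a suboptimal play at count $m\ge1$ costs at most $2L/\sqrt m$, satisfies $m\le4L^2/\Delta_*^2$, and has index in
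$$[\mu_*,\ \mu_*+2L/\sqrt m].\tag{3}$$

At most $Bm$ plays occur at counts below $m$. The bound $Km$ is immediate. For undirected graphs we use the layering argument of [LTW20]. Choose one such play from each round that contains one, and join two chosen plays if their arms are equal or adjacent. Each play has fewer than $m$ earlier neighbors, so greedy coloring uses at most $m$ colors. Each color class has size at most $\alpha$. Hence there are at most $\alpha m$ such rounds and $\alpha Sm$ such plays.

Count zero therefore costs at most $\min\{B,ST\}$, and $P(n)\le\min\{2Bn,ST\}$. Summing $2L\,\mathbb EP(n)/\sqrt n$ over powers of two gives all the claims. ∎

### A.3 Regret Upper Bound

Theorem 2.1 follows from Lemma 2 once we prove
$$\mathbb EP(n)\le C\ell^{12}(\alpha+S)n\qquad\text{for }n_0:=CL^2\ell^{10}/\sigma^4\le n\le T.\tag{4}$$

Divide the arms into classes with $\sigma_a\in[s,2s)$, where $s\in\{\sigma,2\sigma,4\sigma,\dots\}$. Since $n_0\le T$, there are $O(\ell)$ classes. Fix $n$ and $s$, and put
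$$v=\frac L{\sqrt n},\qquad H=\frac{c_0s^2}{\ell v},\qquad k=\Big\lfloor\frac{H^2}{s^2\ell}\Big\rfloor,\qquad M=\Big\lceil\frac{C_1\ell s^2}{v^2}\Big\rceil,$$
$$\tau=\Big\lceil\frac{C_4\ell H^2}{s^2}\Big\rceil,\qquad J=\Big\lceil\frac{4M}k\Big\rceil,\qquad h=\frac H{(J+1)n}.$$
The constants $C_1,\dots,C_4$ below are chosen in that order. We then take $c_0$ small, and finally take $C_*$ and the constant in $n_0$ large. This ensures
$$J=\Theta(\ell^4),\quad nh\ge32,\quad v\le\tfrac12,\quad \ell\le H\le vn/4,\quad 1\le k,\quad 4k\le\tau\le M\le n/2.$$

Set $\theta_i=-ih$ for $i\in\mathbb Z$, and call $(\theta_{i+1},\theta_i]$ *band $i$*. Fix a band $j$. We will bound the number of arms played with index in this band by studying the preceding $J$ bands.

The window $\mathcal W=[\theta_{j+1},\theta_{j-J}]$ has length $H/n$. Call an arm of the fixed class *relevant* if
$$v/4\le u-\mu_a\le2v\qquad\text{for all }u\in\mathcal W.$$
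By (2), on $\mathcal G$, any arm of the class whose index lies in band $j$ at a count in $[n,2n)$ is relevant.

#### Step 1: The index of one arm

For a relevant arm and $u\in\mathcal W$, define
$$F_a(u)=\min\{m:U_a(m)\le u\},\qquad Z_u(m)=m(U_a(m)-u).$$
The nested index exceeds $u$ exactly when the count is below $F_a(u)$. The process $Z_u$ is a random walk with deterministic drift:
$$Z_u(m+x)-Z_u(m)=W_a(m+x)-W_a(m)-D_{m,u}(x),$$
where
$$D_{m,u}(x)=(u-\mu_a)x-L(\sqrt{m+x}-\sqrt m).$$
For $m\ge n/16$ we have $|D_{m,u}(x)|\le2vx$, so the steps of $Z_u$ lie in $[-2,2]$.

The drift changes little when the starting point moves. If $m,m'\ge n/8$, $|m-m'|\le2\tau$, $x\le2M$ and $u,u'\in\mathcal W$, then differentiating in $m$ gives
$$|D_{m,u}(x)-D_{m',u'}(x)|\le\frac{xH}n+\frac{6vx|m-m'|}n\le2H.\tag{5}$$
Here the second term is at most $96C_1C_4c_0H\ell s^2/L^2\le H$.

**Lemma 3.** *On $\mathcal G$, for every relevant arm and all $u,u'\in\mathcal W$:*

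*(i) $n/8<F_a(u)\le25n$ and $Z_u(F_a(u))\ge-2$;*

*(ii) $|F_a(u')-F_a(u)|\le M$;*

*(iii) $|Z_u(m+x)-Z_u(m)|\le C_2H$ for $n/8\le m\le28n$ and $0\le x\le4k$.*

*Proof.* Part (i) follows from (2) and the bound on the steps.

For (ii), let $u'<u$ and $m=F_a(u)$. By (2), $u-\mu_a\ge\frac34L/\sqrt m$. Hence $D_{m,u}(M)\ge(u-\mu_a)M/3\ge vM/12$. By (1),
$$Z_{u'}(m+M)\le C(s\sqrt{M\ell}+\ell)-vM/12+26H.$$
This is negative for large $C_1$, since $s\sqrt{M\ell}\le vM/\sqrt{C_1}$ and $\ell\le H\le vM/C_1$.

Part (iii) follows from (1), because $s\sqrt{k\ell}$, $\ell$ and $vk$ are all at most $H$. ∎

#### Step 2: Quiet arms

Let $t_i$ be the first round in which fewer than $S$ indices exceed $\theta_i$, and let $n_{a,i}$ be the count of $a$ in that round. Let $\mathcal F_i$ be the information obtained by exposing all records of level above $\theta_i$. By Lemma 1, it determines $t_i$ and these counts.

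Fix $j-J\le i<j$. For a given arm, abbreviate $F=F_a(\theta_i)$ and $F'=F_a(\theta_{i+1})$. A relevant arm is *live* in band $i$ if
$$t_i\le T,\qquad n/8\le F\le25n,\qquad n_{a,i}\le F+M.$$
A live arm is *quiet* in band $i$ if also
$$t_{i+1}\le T,\qquad n_{a,i+1}\le n_{a,i}+k,\qquad F'\le F+k.$$
Being live is determined by $\mathcal F_i$, and being quiet by $\mathcal F_{i+1}$.

For a live arm, put $g=(n_{a,i}-F)_++3k\le2M$. With $C_3=C_2+28$, define
$$\psi_{a,i}=\mathbb P\big(\widetilde W(x)-D_{F,\theta_i}(x)\ge-C_3H\text{ for all }0\le x\le g\ \big|\ \mathcal F_i\big),$$
where $\widetilde W$ is an independent copy of $W_a$. This quantity will serve two purposes. It bounds from above the chance that a quiet arm is played in band $j$, and it bounds from below the rate at which the arm starts long flat stretches in band $i$.

**Lemma 4.** *If $a$ is quiet in band $i$, then*
$$\mathbb P\big(\mathcal G\cap\{F_a(\theta_{j+1})>n_{a,i}\}\ \big|\ \mathcal F_{i+1}\big)\le\psi_{a,i}.$$

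*Proof.* Let $u=\theta_{j+1}$ and $b=\max\{F',n_{a,i}\}$. On the event in question,
$$Z_u(m)-Z_u(F')\ge-26H\qquad\text{for }F'\le m\le b.$$
This is trivial if $b=F'$. Otherwise $Z_u(m)>0$ on this range, while $Z_u(F')\le F'(\theta_{i+1}-u)\le26H$.

Since $F'+g\le b+4k$, Lemma 3(iii) and (5) give
$$W_a(F'+x)-W_a(F')-D_{F,\theta_i}(x)\ge-C_3H\qquad\text{for }0\le x\le g.$$
The rewards after count $F'$ are unrevealed in $\mathcal F_{i+1}$. So this last event has conditional probability $\psi_{a,i}$. ∎

#### Step 3: Long records

A record $\iota=(a,m)$ with level $u$ in band $i$ necessarily has $m\ge F$. Call it *eligible* if $a$ is live, $m\le F+k$, $t(\iota)\le T$, and the count of $a$ in round $t(\iota)$ is at most $n_{a,i}+k$. By Lemma 1(A), eligibility is known before the record is exposed. Call the record *long* if it is eligible and its end satisfies $\rho>F+g$. Let $X_\iota$ be the indicator of being long.

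Put $H'=(C_3+2)H$. For an eligible record, follow $Z_u$ from $Z_u(m)=0$ until it leaves $[0,H')$, and let $\eta$ be the number of steps taken. Define
$$\chi_\iota=(-Z_u(m+\eta))_+\mathbf 1\{\eta\le\tau\},\qquad w_\iota=\frac{\psi_{a,i}\chi_\iota}{8H'}\in[0,1].$$
For all other records, set $w_\iota=X_\iota=0$. Both variables are known once $\iota$ is exposed.

**Lemma 5.** *Conditionally on everything revealed before $\iota$, we have $\mathbb Ew_\iota\le\mathbb EX_\iota+\varepsilon$.*

*Proof.* Suppose $\iota$ is eligible. Each step $\zeta$ of the walk satisfies $|\zeta|\le2$, $|\mathbb E\zeta|\le2v$ and $\mathbb E\zeta^2\ge s^2$. For $f(z)=z+z^2/H'$ and $0\le z<H'$, a small enough $c_0$ gives
$$\mathbb Ef(z+\zeta)-f(z)\ge-6v+\frac{s^2}{H'}\ge\frac{s^2}{2H'}.$$
Up to and including the exit, $f\le4H'$. Hence the expected exit time from any point of $[0,H')$ is at most $8H'^2/s^2$. Applying Markov's inequality to successive blocks of steps gives $\mathbb P(\eta>\tau)\le\varepsilon$ for large $C_4$.

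At a downward exit, $f(z)\le z/2$. Optional stopping therefore yields
$$0\le4H'\,\mathbb P(\text{upward exit})-\tfrac12\mathbb E\chi_\iota.$$
So the walk exits upward within $\tau$ steps with probability at least $\mathbb E\chi_\iota/(8H')-\varepsilon$.

After such an exit, the count is within $2\tau$ of $F$. The subsequent rewards satisfy the event defining $\psi_{a,i}$ with probability $\psi_{a,i}$. On that event, (5) shows that the walk stays at or above $H'-C_3H-2H=0$ for another $g$ steps. The record is then long. ∎

For $w\in[0,1]$ and $X\in\{0,1\}$, we have $e^{w/4-X}\le1+w/3-X/2$. By Lemma 5, each factor $e^{w_\iota/4-X_\iota}$ has conditional mean at most $1+\varepsilon$. There are at most $31KT$ records. So for a fixed interval of ranks and a fixed set of arms, the product of the corresponding factors has mean at most $2$.

Markov's inequality and a union bound now show that, with probability at least $1-\varepsilon$,
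$$\sum w_\iota\le4\sum X_\iota+C\ell.\tag{6}$$
This holds simultaneously for every interval of ranks, with the sums taken either over all arms or over the arms of any one set $N_{\rm in}(b)$.

#### Step 4: Using the graph

**Lemma 6.** $\displaystyle\mathbb E\sum_{a\text{ quiet in band }i}\psi_{a,i}\le CJ(\alpha\ell+S)$.

*Proof.* We may assume $\mathcal G$ and (6), since their failure contributes at most $2K\varepsilon$. We may also assume $t_{i+1}\le T$, as otherwise no arm is quiet.

We first bound the weight of each quiet arm from below. By Lemma 1(C), its records in band $i$ open in $[t_i,t_{i+1}]$, so they are all eligible. Each ends by count $F'\le F+k$. By Lemma 3(iii), each of the associated walks exits downward, at the end of its record. Hence
$$\chi_\iota=\rho\,(U_a(m)-U_a(\rho))\ge F\,(U_a(m)-U_a(\rho)).$$
Telescoping and using Lemma 3(i), we obtain
$$\sum_\iota\chi_\iota\ge F\,(U_a(F)-U_a(F'))\ge Fh-2\ge nh/16.$$
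The records of a quiet arm $a$ therefore satisfy
$$\sum_\iota w_\iota\ge c\,\psi_{a,i}/J.\tag{7}$$

We next bound the total weight from above. Call a record in band $i$ *early* if $t(\iota)\le t_{i+1}-2k$, and *late* otherwise. By Lemma 1(C), each type occupies an interval of ranks. Recall that a long record opens when its arm has count at most $n_{a,i}+k$, and ends after count $n_{a,i}+3k$.

*Early records.* By Lemma 1(B), an early long record causes its arm to be played in $2k$ rounds of $[t_i,t_{i+1})$. No out-neighbor of that arm can then be quiet. Let $x_a$ be the total weight of the early records of $a$. For every quiet $b$, inequality (6) gives
$$\sum_{a\in N_{\rm in}(b)}x_a\le C\ell.$$
By Lemma 8, $\sum_{a\text{ quiet}}x_a\le C\alpha\ell$.

*Late records.* An arm with a late long record still has index above $\theta_{i+1}$ in round $t_{i+1}$. Fewer than $S$ arms have this property. Each arm has at most one long record in the band, since a long record ends after $F+k$. By (6), the late records have total weight at most $4S+C\ell$.

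The records of quiet arms thus have total weight at most $C(\alpha\ell+S)$. Comparing with (7) proves the lemma. ∎

#### Step 5: Counting the plays

Let $Q$ be the set of relevant arms that are played with index in band $j$. Work on $\mathcal G$, and suppose $Q$ is nonempty. By Lemma 1(C), $t_j\le T$ and $n_{a,j}<F_a(\theta_{j+1})$ for each $a\in Q$. By Lemma 3, each such arm is live in all bands $i\in[j-J,j)$.

By the definition of $t_{j-J}$, fewer than $S$ arms have $n_{a,j-J}<F_a(\theta_{j-J})$. For every other $a\in Q$, Lemma 3(ii) shows that both $n_{a,i}$ and $F_a(\theta_i)$ increase by at most $M$ as $i$ runs from $j-J$ to $j$. Each of these two sequences has at most $M/k\le J/4$ increments larger than $k$. So $a$ is quiet in at least $J/2$ bands, and
$$|Q|\le S+\frac2J\sum_{i=j-J}^{j-1}\ \sum_{a\text{ quiet in band }i}\mathbf 1\{F_a(\theta_{j+1})>n_{a,i}\}.$$
Lemmas 4 and 6 give $\mathbb E[|Q|\mathbf 1_{\mathcal G}]\le CJ(\alpha\ell+S)$.

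By Lemma 3(ii), each arm of $Q$ is played at most $M$ times with index in band $j$. By (3), only $O(v/h)$ bands contribute to $P(n)$. The variance now cancels:
$$\frac{vM}h=\frac{vM}H\,(J+1)\,n=O(\ell^2Jn).$$
Summing over the $O(\ell)$ classes gives $\mathbb EP(n)\le C\ell^3J^2(\alpha\ell+S)n$. This proves (4) and Theorem 2.1. ∎

### A.4 Minimax Lower Bound

We prove Proposition 2.2. Let $I$ be a maximum independent set if $\alpha\ge2S$, and any set of $2S$ arms otherwise. Declare each arm of $I$ *good* independently with probability $p=S/(4|I|)\le1/8$. Good arms have mean $\frac12+\Delta$, the rest of $I$ have mean $\frac12$, and all other arms have mean $\frac14$.

Let $\Gamma$ be the number of good arms. Let $N_a$ and $O_a$ count the plays and observations of $a$, and let $N_0$ count the plays outside $I$. The average regret is
$$\Delta\,\mathbb E\Big[T\min\{\Gamma,S\}-\sum_{a\text{ good}}N_a\Big]+\tfrac14\mathbb EN_0,$$
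and both terms are nonnegative. Since $(\Gamma-S)_+\le\Gamma(\Gamma-1)/(2S)$, we have $\mathbb E\min\{\Gamma,S\}\ge\frac78p|I|$.

For $\Delta\le1/4$, Pinsker's inequality and the chain rule, comparing with the law conditioned on $a$ not being good, give
$$\mathbb E[N_a\mid a\text{ good}]\le\tfrac87\mathbb EN_a+2T\Delta\sqrt{\mathbb EO_a}.$$
Write $\bar O=|I|^{-1}\sum_{a\in I}\mathbb EO_a$. Using $\sum_aN_a=ST\le|I|T/2$, the first term of the regret is at least $\frac14\Delta ST\,(0.3-2\Delta\sqrt{\bar O})$.

If $\alpha<2S$, use $\bar O\le T$ and take $\Delta=0.1/\sqrt T$. Otherwise, take $\Delta=0.1\sqrt{\alpha/(ST)}$ and use $\bar O\le ST/\alpha+\mathbb EN_0$. If $\mathbb EN_0\le ST/\alpha$, the first term is $\Omega(\sqrt{\alpha ST})$. If not, the second term is at least $ST/(4\alpha)\ge\sqrt{\alpha ST}/4$. ∎

## Appendix B. UCB without Nesting

### B.1 Regret Upper Bound

By Lemma 2, Theorem 3.1 follows from
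$$\mathbb EP(n)\le C\ell^4(\beta+S)n\qquad\text{for }CL^2\ell^2/\sigma^2\le n\le T.\tag{8}$$
Fix such a power of two $n$ and a class $\sigma_a\in[s,2s)$. In this subsection, put
$$v=\frac L{\sqrt n},\qquad h=\frac s{\sqrt{n\ell}},\qquad k=\Big\lfloor\frac{sn}{L\ell^{3/2}}\Big\rfloor\in[1,n/\ell^2].$$

**Lemma 7.** *There is a deterministic set $\mathcal N$ of integer vectors in $[n/8,4n]^K$, with $\log|\mathcal N|\le C\beta$, that has the following property. Every count vector attainable in at most $T$ rounds, after clipping its coordinates to $[n/8,4n]$, is within $k$ in every coordinate of some member of $\mathcal N$.*

*Proof.* On a disjoint union of cliques, counts are constant on each clique, so there are at most $(T+1)^\alpha$ count vectors.

For a general graph, we first subsample, as in Maurey's empirical method. Fix a sequence of decisions with count vector $(n_a)$. Keep each round independently with probability $p=\min\{1,C\ell n/k^2\}$, and let $(n'_a)$ be the resulting counts. Apply Bernstein's inequality to the first $\min\{n_a,4n\}$ observations of each arm. It shows that some outcome satisfies
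$$\big|\min\{n'_a/p,4n\}-\min\{n_a,4n\}\big|\le k/2\qquad\text{for all }a.$$
After clipping and rounding, the error is at most $k$. So it suffices to count the possible vectors $(\min\{n'_a,d\})_a$, where $d=\lceil4np\rceil=O(L^2\ell^4/s^2)$.

Choose an inclusion-minimal set $\Pi$ of kept plays $(t,b)$ that produces this same truncated vector. By minimality, each $(t,b)\in\Pi$ has a *witness*: an arm that $\Pi$ observes in at most $d$ rounds, and that it observes in round $t$ through $b$ alone.

Now select each round independently with probability $1/d$. Say that $(t,b)$ *survives* if $t$ is the only selected round in which $\Pi$ observes its witness. This has probability at least $d^{-1}(1-1/d)^{d-1}\ge1/(ed)$. No surviving play observes the witness of another, so their arms are distinct and form an irredundant set. Hence $|\Pi|\le ed\,\mathrm{IR}$. There are at most $(KT+1)^{ed\,\mathrm{IR}}$ such sets $\Pi$, which proves the lemma. ∎

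Fix a band $(\theta-h,\theta]$. By (2), we need only consider arms of the class with $v/4\le\theta-\mu_a\le2v$. On $\mathcal G$, for $m,m'\in[n/8,4n]$ with $|m-m'|\le k$,
$$|U_a(m)-U_a(m')|\le\frac{C(s\sqrt{k\ell}+\ell)}n+\frac{CLk}{n^{3/2}}\le(C_5-1)h\tag{9}$$
for a universal constant $C_5$. Taking $C_*$ large ensures $C_5h\le v/8$.

Let $I_a$ be the set of counts $m\in[n,3n]$ with $|\mu_a+L/\sqrt m-\theta|\le Cs\sqrt{\ell/n}$. This is a deterministic interval of length $O(s\sqrt\ell\,n/L)=O(\ell^2k)$. On $\mathcal G$, it contains every $m\in[n,3n]$ with $|U_a(m)-\theta|\le C_5h$.

Fix $y\in\mathcal N$. For each arm under consideration with $y_a\le3n$, define
$$A_a=\{U_a(y_a)>\theta+C_5h\},$$
$$E_a=\{U_a(m)>\theta-C_5h\text{ for some }m\in I_a\cap(y_a+k\mathbb Z_{\ge0})\}.$$

We compare their probabilities. The event $U_a(m)>u$ is the event $W_a(m)>z(m,u)\sigma_a\sqrt m$, where
$$z(m,u)=\frac{\sqrt m\,(u-\mu_a)-L}{\sigma_a}.$$
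For $m\ge y_a$, we have $z(m,\theta-C_5h)\ge z(y_a,\theta+C_5h)-C/\sqrt\ell$. Put $z=\min\{z(y_a,\theta+C_5h),5\sqrt\ell\}$, and let $\bar\Phi$ be the standard normal tail. Since $s\sqrt n\ge C\ell^{3/2}$, Lemma 9 applies. A union bound over the $O(\ell^2)$ counts in $E_a$ gives
$$\mathbb P(E_a)\le C\ell^2\,\bar\Phi(z-C/\sqrt\ell)\le C\ell^2\,\bar\Phi(z)\le C\ell^2(\mathbb P(A_a)+\varepsilon).$$

These events are independent across arms. By Chernoff's bound, each of the inequalities
$$\sum_a\mathbf 1_{E_a}\le2\sum_a\mathbb P(E_a)+x,\qquad \sum_a\mathbf 1_{A_a}\ge\tfrac12\sum_a\mathbb P(A_a)-x$$
fails with probability at most $e^{-x}$. Take $x=\log(2|\mathcal N|/\varepsilon)=O(\beta)$. With probability at least $1-\varepsilon$, for all $y\in\mathcal N$,
$$\sum_a\mathbf 1_{E_a}\le C\ell^2\Big(\sum_a\mathbf 1_{A_a}+\beta\Big).\tag{10}$$

Work on $\mathcal G$ and (10). Consider the first round in which fewer than $S$ indices exceed $\theta$. No arm is played with index in the band before this round, or at all if there is no such round. Choose $y\in\mathcal N$ approximating its clipped count vector.

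If $A_a$ holds, then the index of $a$ exceeds $\theta$ in this round. This follows from (2) when its count is at most $n/8$, and from (9) otherwise. Hence $\sum_a\mathbf 1_{A_a}<S$.

Suppose $a$ is played with index in the band at a count $m\in[n,2n)$. Then $y_a\le m+k\le3n$, so $[m,m+k]$ contains a point of $y_a+k\mathbb Z_{\ge0}$. By (9), $E_a$ holds. Thus (10) bounds the number of such arms by $C\ell^2(S+\beta)$.

Each of them makes at most $|I_a|=O(\ell^2k)$ such plays. By (3), there are $O(v/h)$ bands to consider, and $\ell^2kv/h\le\ell n$. Summing over bands and over the $O(\ell)$ classes proves (8). ∎

### B.2 Suboptimality Results

We prove Theorem 3.2.

*Part (i).* Put
$$p=4\sigma^2,\qquad m=\big\lfloor\min\{T/\alpha,\ 1/(16p)\}\big\rfloor\ge2,\qquad \Delta=\frac1{4\sqrt m}.$$
Every reward is zero independently with probability $p$. Otherwise, it equals $1$ in the first clique and $1-\Delta$ in the other cliques. All variances are at least $\sigma^2$.

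Call an arm *clean* if its first $m$ rewards are nonzero. A given clique has at least $q/2$ unclean arms with probability at most $2^q(pm)^{q/2}\le2^{-q}$. So with probability at least $3/4$, every clique has at least $S$ clean arms. Assume this event.

Arms in a clique share a count. While that count is at most $m$, the clean arms share the largest index in the clique, under either version of the algorithm. By the tie-breaking rule, each decision then lies inside a single clique.

Stop at the first round that brings some clique to count $m$. This occurs by round $\alpha m\le T$. In that round, every clique has a count $m'$ satisfying
$$1-\Delta+\frac L{\sqrt{m'}}\le1+\frac L{\sqrt{m-1}},$$
which forces $m'\ge m/4$. The regret so far is at least
$$(\alpha-1)\,\frac m4\,S(1-p)\Delta=\Omega(\alpha S\sqrt m).$$

*Part (ii).* Put $m=\lfloor T/\alpha\rfloor$ and $\Delta=1/(4\sqrt m)$. In each round, give all arms of a clique one common Bernoulli reward. Its mean is $\frac12$ in the first clique and $\frac12-\Delta$ elsewhere, so every variance is at least $3/16$.

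All arms of a clique now have the same index, so every decision again lies inside one clique. The bounds (2) still hold with probability at least $1-\varepsilon$, because their proof treats each arm separately. At the same stopping round as in part (i), they give
$$\frac{3L}{4\sqrt{m'}}\le\Delta+\frac{5L}{4\sqrt{m-1}}.$$
Hence $m'\ge m/8$ for every clique, and the regret is $\Omega(\alpha S\sqrt m)=\Omega(S\sqrt{\alpha T})$. ∎

## Appendix C. Auxiliary Lemmata

**Lemma 8.** *Let $Q\subseteq[K]$ carry nonnegative weights $x_a$ such that $\sum_{a\in Q\cap N_{\rm in}(b)}x_a\le\lambda$ for every $b\in Q$. Then $\sum_{a\in Q}x_a\le2\alpha\lambda$.*

*Proof.* Let $X=\sum_{a\in Q}x_a$. Sum $x_ax_b$ over the ordered pairs in $Q$ that are equal or joined in at least one direction. By the Motzkin–Straus theorem [MS65], this sum is at least $X^2/\alpha$. By hypothesis, it is at most $2\lambda X$. ∎

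The last lemma is a uniform form of Cramér's moderate deviation theorem for bounded variables.

**Lemma 9 ([Fel43]).** *There are universal constants $c,C>0$ with the following property. Let $\xi_1,\dots,\xi_m$ be i.i.d. and centered, with $|\xi_i|\le1$, and put $\lambda=\sqrt{m\operatorname{Var}\xi_1}$. If $\lambda\ge C$ and $z\le c\lambda^{1/3}$, then*
$$C^{-1}\bar\Phi(z)\le\mathbb P(\xi_1+\dots+\xi_m>z\lambda)\le C\,\bar\Phi(z).$$
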